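# Exponents for which finite divisive normalization networks can decode without quantization

Claude

*Autonomous unpublished manuscript*

Population codes and channel representations are often decoded by a recurrent scheme that alternates a linear map, a power law, and divisive normalization. With finitely many neurons, the iteration tends to end in one of a few states, so that the decoded value is quantized and hence biased. We determine when this can be avoided. For a common exponent $\alpha>1$, with the number of neurons and the real weights chosen freely, the answer depends on the arithmetic of $\alpha$. Some network has a continuum of stationary points if and only if $\alpha$ is algebraic and none of its conjugates lies in $(0,1)$. Such a continuum can be locally exponentially attracting under the iteration if and only if $\alpha$ is algebraic and all its other conjugates exceed $\alpha$ in modulus. In that case every closed manifold can be realized. The direction of a population vector can be preserved on an open set of inputs if and only if $\alpha$ is an integer. The necessary conditions hold for all network sizes and weights, while the constructions use exactly tuned weights of unrestricted sign. For $\alpha=p/q$, we give an attracting ring with $p+q+1$ neurons and shift-invariant weights. For the usual squaring, four neurons with shift-invariant weights preserve the decoded value on an explicit open set of inputs, whereas three are known to fail.

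**Keywords:** population codes, channel representations, divisive normalization, decoding, bias, continuous attractors, algebraic numbers

## 1. Introduction

This paper asks when a finite recurrent network with divisive normalization can be run to convergence without quantizing the value that it decodes. A population code, or channel representation (Granlund, 2000), describes a quantity such as local orientation by the responses of finitely many tuning curves. Denève et al. (1999) proposed to clean up noisy responses by repeating three operations: linear filtering, squaring, and division by the pooled activity. The position of the resulting hill of activity is the estimate. The same operations form a standard model of cortical computation (Carandini and Heeger, 2012).

The method relies on a continuum of stationary hills, one for each value. For a continuous field of neurons, translation symmetry provides it (see, e.g., Fung et al., 2008). A finite network has no such symmetry. Felsberg et al. (2015) showed that, with three channels and non-trivial shift-invariant weights, the scheme changes the decoded value and drives it toward a discrete set. They formulated two requirements for unbiased recurrent decoding: every value should be a stationary point, and each update should leave the decoded value unchanged. They then replaced divisive normalization by a different scheme. Their analysis leaves open whether the defect comes from the size of the network, from its weights, or from the non-linearity itself.

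The exponent is part of this question. Noise turns a neuronal threshold into an approximate power law, whose exponent need not be 2 or even an integer (Hansel and van Vreeswijk, 2002; Miller and Troyer, 2002). For exponent 1, that is, for threshold-linear neurons, Noorman et al. (2024) obtained exact ring attractors in small networks by tuning the weights. Their mechanism uses the linear pieces of the response. Other recent work explains approximate continuous attractors (Ságodi et al., 2024) and finds them in trained networks with divisive normalization (Gu et al., 2026). These results do not decide which exponents admit an exact one.

We decide this for every exponent $\alpha>1$, allowing any finite size and any real weights. The main results are the following.

- Along a continuum of stationary points, each algebraic conjugate $\gamma$ of $\alpha$ forces the eigenvalue $\alpha/\gamma$. A continuum is possible exactly when $\alpha$ is algebraic and has no conjugate in $(0,1)$ (Section 2.3).
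- A locally exponentially attracting continuum is possible exactly when $\alpha$ is algebraic and strictly smallest in modulus among its conjugates. It can then be any closed manifold (Section 2.4).
- A population vector estimate can be preserved on an open set of inputs exactly when $\alpha$ is an integer (Section 2.5).
- Positive definite weights quantize at every network size, and each size admits only finitely many exponents with a continuum. For rational exponents, explicit shift-invariant networks avoid quantization (Section 3).

The necessary conditions use the functional transcendence theorem of Ax (1971) and a maximum principle. The constructions borrow polynomial multiples with non-negative coefficients (Poincaré, 1883), digit expansions in an algebraic base (Kovács and Pethő, 1991), and the viewpoint of subdivision schemes (Cavaretta et al., 1991). The small networks rest on the steerability of band-limited functions (Freeman and Adelson, 1991). Conditions on conjugates are known from other existence problems, namely non-negative integer matrices (Lind, 1984) and tilings by similar rectangles (Freiling and Rinne, 1994; Laczkovich and Szekeres, 1995). All proofs are given in the Supplementary Material at the end of the paper.

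## 2. Materials and Methods

We first state the requirements on a decoder and remove the normalization from the equations. We then determine the admissible exponents for each requirement.

### 2.1. The Recurrent Scheme and Three Requirements

Fix $\alpha>1$ and $S,\mu>0$. Powers of vectors and the rectification $[u]_+=\max(u,0)$ act componentwise. A *scheme with exponent $\alpha$* consists of a number $n$ of neurons and a real $n\times n$ matrix $\mathbf A$. It iterates the map

$$T(\mathbf o)=\frac{[\mathbf A\mathbf o]_+^{\alpha}}{S+\mu\,\|[\mathbf A\mathbf o]_+^{\alpha}\|_1}. \tag{1}$$

For $\alpha=2$ and $\mathbf{Ao}\ge0$, this is the scheme of Denève et al. (1999). Since $\alpha>1$, the map $T$ is continuously differentiable.

A *measurement space* $\mathcal M$ is a compact connected smooth manifold without boundary and of positive dimension. For planar orientation it is the circle. We consider three requirements.

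**(S)** $\mathcal M$ is *stationary* for the scheme if there is a smooth embedding $\mathbf b:\mathcal M\to\mathbb R^n$ with $T(\mathbf b(x))=\mathbf b(x)$ for all $x$. The components of $\mathbf b$ play the role of tuning curves.

**(A)** $\mathcal M$ is *attracting* if, in addition, at every $\mathbf b(x)$ the Jacobian of $T$ has the eigenvalue 1 with algebraic multiplicity $\dim\mathcal M$, and all other eigenvalues have modulus less than 1. Inputs near $\mathbf b(\mathcal M)$ then converge geometrically to one of its points.

**(V)** The scheme *preserves the value* if there are a surjective real-linear map $z:\mathbb R^n\to\mathbb C$, the *population vector*, and a non-empty open set of inputs on which $z(T(\mathbf o))$ is a positive multiple of $z(\mathbf o)$. The decoded value is $\arg z$.

Requirements (S) and (V) are general forms of the two criteria of Felsberg et al. (2015). Requirement (A) adds the suppression of small perturbations, which is the purpose of the iteration. If a scheme has only finitely many stationary points, every read-out of its limit is quantized.

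A number is *algebraic* if it is a root of a non-zero polynomial with rational coefficients. Its *conjugates* are the complex roots of its minimal polynomial, including the number itself.

### 2.2. Removing the Normalization

The normalization controls only the amplitude of the activity. The shape is governed by the homogeneous equation and its Jacobian,

$$\mathbf v=\mathbf A[\mathbf v]_+^{\alpha},\qquad \mathbf J(\mathbf v)=\alpha\mathbf A\operatorname{diag}([\mathbf v]_+^{\alpha-1}). \tag{2}$$

Every non-zero solution $\mathbf v$ is an eigenvector of $\mathbf J(\mathbf v)$ with eigenvalue $\alpha$.

**Lemma 2.1.** *(Reduction to the homogeneous equation)* The non-zero stationary points of (1) are the vectors $\mathbf o=c[\mathbf v]_+^\alpha$, where $\mathbf v\ne0$ solves (2) and $c$ is one of the at most two positive roots of

$$Sc^{1-\alpha}+\mu c\,\|[\mathbf v]_+^\alpha\|_1=1. \tag{3}$$

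The eigenvalues of the Jacobian of $T$ at $\mathbf o$ are those of $\mathbf J(\mathbf v)$, with one copy of $\alpha$ replaced by $\alpha Sc^{1-\alpha}$. For any compact family of non-zero solutions, $\mathbf A$ and $\mathbf v$ can be rescaled, without changing $\mathbf J$, so that (3) has a root $c$ with $\alpha Sc^{1-\alpha}<1$ that depends smoothly on $\|[\mathbf v]_+^\alpha\|_1$.

### 2.3. Stationary Continua

Equation (2) has as many unknowns as equations, so a continuum of solutions is exceptional. It can nevertheless occur for an irrational exponent. Let $\alpha=\sqrt2$, let $L_i(s)=s+i$ for $s>0$, and index nine neurons by pairs $i,j\in\{1,2,3\}$. Put

$$v_{ij}=L_iL_j^{\sqrt2},\qquad\text{so that}\qquad v_{jk}^{\alpha}=L_j^{\sqrt2}L_k^2. \tag{4}$$

Each $L_i$ is a linear combination of $L_1^2,L_2^2,L_3^2$ with constant coefficients. Hence one matrix $\mathbf A$ satisfies (2) for all $s$.

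The next theorem shows that every continuum also involves the conjugates of the exponent. We allow a constant input $\mathbf h$ for later use.

**Theorem 2.2.** *(Conjugate eigenvalues)* Let $\alpha>1$ and $\mathbf h\in\mathbb R^n$. Suppose that $\mathbf v_*$ has positive components and is a non-isolated solution of $\mathbf v=\mathbf A\mathbf v^\alpha+\mathbf h$. Then

1. $\alpha$ is algebraic, and $\alpha/\gamma$ is an eigenvalue of $\mathbf J(\mathbf v_*)$ for every conjugate $\gamma$ of $\alpha$;
2. no conjugate of $\alpha$ lies in $(0,1)$;
3. $\mathbf A$ is singular.

No arithmetic assumption is made on the weights. A generalization of (4), with neurons indexed by words instead of pairs, shows that there is no further restriction on the exponent.

**Theorem 2.3.** *(Exponents with a stationary continuum)* For $\alpha>1$, the following are equivalent.

1. Some scheme with exponent $\alpha$ has infinitely many stationary points.
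2. Every measurement space is stationary for some scheme with exponent $\alpha$.
3. $\alpha$ is algebraic and has no conjugate in $(0,1)$.

### 2.4. Attracting Continua

The conjugate $\gamma=\alpha$ gives the eigenvalue 1, which belongs to motion along the continuum. The other eigenvalues $\alpha/\gamma$ cannot be removed by changing the weights or adding neurons. For example, $\alpha=\sqrt2$ forces the eigenvalue $-1$. These eigenvalues turn out to be the only obstacle to attraction.

**Theorem 2.4.** *(Exponents with an attracting continuum)* For $\alpha>1$, the following are equivalent.

1. Some measurement space is attracting for some scheme with exponent $\alpha$.
2. Every measurement space is attracting for some scheme with exponent $\alpha$.
3. $\alpha$ is algebraic, and $|\gamma|>\alpha$ for every conjugate $\gamma\ne\alpha$.

The construction uses redundancy. Its tuning curves satisfy many linear relations, and violations of these relations are fed back to cancel perturbations. The main step is to identify the persistent perturbations that violate no relation. With enough neurons, they are polynomials in the neuron labels, and their eigenvalues can be read off from the conjugates.

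### 2.5. Preservation of the Decoded Value

Under (A), an input away from the attractor may still have its population vector rotated during the transient. Excluding this restricts the exponent further.

**Theorem 2.5.** *(Exponents that preserve the value)* For $\alpha>1$, some scheme with exponent $\alpha$ satisfies (V) if and only if $\alpha$ is an integer.

## 3. Results

In this section, we apply the classification to given weights and sizes, and we write down small decoders for orientation. **Table 1** shows that all four possible outcomes occur among exponents of similar size.

**TABLE 1 | Requirements that can be met by some finite scheme.**

| Exponent | Other conjugates | (S) | (A) | (V) |
|---|---|---|---|---|
| $3$ | none | yes | yes | yes |
| $5/2$ | none | yes | yes | no |
| $4-\sqrt2\approx2.59$ | $\approx5.41$ | yes | yes | no |
| $1+\sqrt2\approx2.41$ | $\approx-0.41$ | yes | no | no |
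| $(3+\sqrt5)/2\approx2.62$ | $\approx0.38$ | no | no | no |
| $\mathrm e\approx2.72$ | not algebraic | no | no | no |

### 3.1. Stationary Points for Given Weights and Sizes

**Corollary 3.1.** *(Quantization in given networks)* Let $\alpha>1$.

1. If all principal submatrices of $\mathbf A$ are non-singular, in particular if $\mathbf A$ is positive definite, then (1) has finitely many stationary points.
2. For each $n$, only finitely many exponents admit a scheme with $n$ neurons and infinitely many stationary points.
3. Some finite rate network $\dot{\mathbf r}=-\mathbf r+[\mathbf{Ar}+\mathbf h]_+^\alpha$, with real $\mathbf A$ and $\mathbf h$, has infinitely many equilibria if and only if $\alpha$ is algebraic and has no conjugate in $(0,1)$.

Circular Gaussian weights, as used by Denève et al. (1999), have positive Fourier coefficients and are therefore positive definite. By part 1, the quantization reported by Felsberg et al. (2015) persists for these weights at every network size. Part 3 concerns the equations of the stabilized supralinear network (Ahmadian et al., 2013), here without sign constraints on the weights.

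### 3.2. Orientation Decoding with Few Neurons

Let the neurons have preferred angles $\theta_j=2\pi j/n$, and put

$$z(\mathbf o)=\sum_jo_j\mathrm e^{i\theta_j},\qquad r(\mathbf o)=\sum_jo_j.$$

Thus $\arg z$ is the value, $r$ the evidence, and $|z|/r$ the coherence.

**Theorem 3.2.** *(Ring for rational exponents)* Let $\alpha=p/q$ with integers $p>q\ge1$, let $n\ge p+q+1$, and put

$$A_{jl}=K\,\frac{4^{p-q}}{n}\sum_{k=-q}^{q}\frac{\binom{2q}{q+k}}{\binom{2p}{p+k}}\cos k(\theta_j-\theta_l). \tag{5}$$

For large $K$, there is a constant $c>0$ such that the circle is attracting, with tuning curves $b_j(\theta)=c\cos^{2p}((\theta_j-\theta)/2)$. Moreover, $\arg z(\mathbf b(\theta))=\theta$.

For example, six neurons suffice for $\alpha=3/2$ and eight for $\alpha=5/2$. For integer exponents, the value can also be kept fixed throughout the transient.

**Theorem 3.3.** *(Value-preserving scheme for integer exponents)* Let $\alpha\ge2$ be an integer.

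1. Let $n\ge\alpha+2$, $K>0$, $2/\alpha<\beta<(\alpha+1)/\alpha$, and $A_{jl}=K(1+\beta\cos(\theta_j-\theta_l))$. For every input with $0<\beta|z|<r$, all iterates have the same value $\arg z$, and their coherence converges to a positive limit.
2. Let $n\ge3$, and let $\mathbf A$ be circulant with positive row sum. If $z(T(\mathbf o))$ is a positive multiple of $z(\mathbf o)$ for all $\mathbf o$ near $(1,\dots,1)^t$ with $z(\mathbf o)\neq0$, then $n\ge\alpha+2$.

For $\alpha=2$ and $n=3$, part 2 is the obstruction found by Felsberg et al. (2015). One more neuron removes it. With $n=4$ and $\beta=5/4$, the value is preserved for all inputs with positive evidence and coherence in $(0,4/5)$. A noise-free pattern $\cos^2((\theta_j-\theta)/2)$ has coherence $1/2$. For these tuning curves with independent Gaussian noise of equal variance, $\arg z$ is the maximum-likelihood estimate. On the stated inputs, the network therefore returns exactly this estimate after any number of iterations.

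## 4. Discussion

A finite number of neurons does not by itself force divisive normalization to quantize. The bias of the usual scheme comes from its weights, and band-limited weights remove the quantization. For a transcendental exponent, or one with a conjugate in $(0,1)$, no size and no weights remove it.

The results have the following limitations.

1. They concern exact stationarity. The constructions need exactly tuned weights, and the impossibility results do not say how fast an approximate continuum drifts.
2. Requirements (S) and (A) exclude quantization. They do not imply zero mean error at a finite noise level.
3. The networks in Theorems 2.3 and 2.4 can be very large, and their weights are not required to be local or shift-invariant.
4. Theorem 2.4 concerns exponential attraction under the synchronous iteration (1). We do not classify slower attraction in borderline cases such as $\alpha=\sqrt2$, or attraction in continuous time.

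There are two consequences for the design of decoders.

- If the exponent can be chosen, an integer is the natural choice, and $\alpha+2$ neurons suffice for orientation.
- If the exponent is fitted to data, an exact continuum should not be assumed. By Corollary 3.1, a network of fixed size loses its continuum under every sufficiently small change of the exponent, even when all weights are retuned.

## Supplementary Material

Besides elementary analysis, we use the following published results.

**(F1)** If $f_1,\dots,f_k$, $k\ge1$, are holomorphic germs of one variable that are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_k,\mathrm e^{f_1},\dots,\mathrm e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$ (Ax, 1971).

**(F2)** A set that is first-order definable in the real field with exponentiation has finitely many connected components (Wilkie, 1996).

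**(F3)** For a holomorphic map, the points that are isolated in their fibers form an open set. A complex analytic set contains a non-constant holomorphic curve through each of its non-isolated points (Grauert and Remmert, 1984).

**(F4)** Let $\mathbf W,\mathbf C$ be real matrices, with $\mathbf W$ square, and let $\mathcal N$ be the largest $\mathbf W$-invariant subspace of $\ker\mathbf C$. For some real $\mathbf F$, the matrix $\mathbf W+\mathbf{FC}$ is nilpotent modulo $\mathcal N$ (pole placement; Wonham, 1967).

**(F5)** Every compact smooth manifold without boundary is diffeomorphic to a non-singular real algebraic subset of some $\mathbb R^\nu$ (the Nash–Tognoli theorem; see Bochnak et al., 1998).

### S1. Proof of Lemma 2.1

Let $Q(\mathbf o)$ be the denominator in (1). For a stationary $\mathbf o\ne0$, put $c=Q^{1/(\alpha-1)}$ and $\mathbf v=\mathbf{Ao}/c$. Then $\mathbf o=c[\mathbf v]_+^\alpha$. Applying $\mathbf A$ gives (2), and the definition of $Q$ gives (3). The converse follows by substitution. The left side of (3) is strictly convex in $c$, so there are at most two roots.

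The Jacobian of $T$ at $\mathbf o$ is

$$\alpha\operatorname{diag}([\mathbf v]_+^{\alpha-1})\mathbf A-\mathbf o\,(\nabla Q)^t/Q.$$

The first term has the characteristic polynomial of $\mathbf J(\mathbf v)$ and maps $\mathbf o$ to $\alpha\mathbf o$. The second term has range in $\mathbb R\mathbf o$, so it changes only this eigenvalue. Euler's identity $\mathbf o^t\nabla Q=\alpha(Q-S)$ gives the new eigenvalue $\alpha S/Q=\alpha Sc^{1-\alpha}$.

Replacing $(\mathbf A,\mathbf v)$ by $(K\mathbf A,K^{-1/(\alpha-1)}\mathbf v)$ preserves (2) and $\mathbf J$. For large $K$, the norm $\|[\mathbf v]_+^\alpha\|_1$ is uniformly small on the compact family, and (3) has two simple roots. At the larger one, the derivative of the left side is positive. It equals $(1-\alpha Sc^{1-\alpha})/c$, which proves the inequality and the smooth dependence. ∎

We also record a fact about rectification. A non-zero solution of (2) is determined by its restriction $\mathbf v_I$ to $I=\{j:v_j>0\}$, and

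$$\mathbf v_I=\mathbf A_{II}\mathbf v_I^\alpha. \tag{6}$$

The columns of $\mathbf J(\mathbf v)$ outside $I$ vanish. Hence every eigenvalue of the Jacobian for (6) is an eigenvalue of $\mathbf J(\mathbf v)$.

### S2. Proof of Theorem 2.2

**Lemma S1.** *(Maximum principle)* Let $0<\gamma<1$, let $\ell:\mathbb C^n\to\mathbb C^n$ be affine, and let $\Omega$ be the set where all $y_j$ and all $\ell_j(\mathbf y)$ are non-zero. There is no non-constant holomorphic curve in $\Omega$ along which all the functions $\Psi_j=\log y_j-\gamma\log\ell_j(\mathbf y)$ are constant.

*Proof.* Branches of $\Psi$ differ by imaginary constants. Thus its local fibers and its real part are well defined. Suppose that such a curve exists, and let $\mathbf c$ be the value of $\operatorname{Re}\Psi$ on it. Let $\Sigma$ consist of the points of $\Omega$ that satisfy $\operatorname{Re}\Psi=\mathbf c$ and are not isolated in their local fiber. This set is non-empty, and it is closed in $\Omega$ by (F3). On $\Sigma$,

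$$|y_j|=\mathrm e^{c_j}|\ell_j(\mathbf y)|^\gamma. \tag{7}$$

Since $\gamma<1$, the set $\Sigma$ is bounded.

Put $\pi=y_1\cdots y_n$ and $H=|\pi|^2+\sum_j|\pi y_j|^2$. At a limit point of a maximizing sequence for $H$ on $\Sigma$, we have $\pi\ne0$. By (7), this point lies in $\Omega$, hence in $\Sigma$. By (F3), its fiber contains a non-constant holomorphic curve through it, and this curve lies in $\Sigma$.

Along the curve, $H$ is subharmonic with an interior maximum, so it is constant. Its Laplacian is $4|\pi'|^2+4\sum_j|(\pi y_j)'|^2$. Hence $\pi$ and all $\pi y_j$ are constant, and so is the curve. This is a contradiction. ∎

*Proof of part 1.* By (F3), there is a non-constant holomorphic curve $\mathbf v(t)$ of solutions with $\mathbf v(0)=\mathbf v_*$, where powers use the principal branch. Put $\mathbf y=\mathbf v^\alpha$. Let $F$ be the field of germs generated over $\mathbb C$ by the $y_j$, and let $d$ be its transcendence degree. The field contains the $v_j$, because $\mathbf v=\mathbf{Ay}+\mathbf h$.

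Among the germs $\log v_j$ and $\log y_j$, choose a basis $\mathbf f=(f_1,\dots,f_k)^t$ of their $\mathbb Q$-span modulo constants. Then $k\ge1$, and there are rational matrices $\mathbf P,\mathbf Q$ with

$$\log\mathbf y=\mathbf{Pf}+\text{const},\qquad\log\mathbf v=\mathbf{Qf}+\text{const}. \tag{8}$$

The vector $(\mathbf P-\alpha\mathbf Q)\mathbf f$ is constant. If $\rho$ is the rank of $\mathbf P-\alpha\mathbf Q$, then $\mathbb C(\mathbf f)$ has transcendence degree at most $k-\rho$. All $\mathrm e^{f_i}$ lie in $F$. Thus (F1) gives $k+1\le k-\rho+d$, that is, $\rho<d$.

Let $\gamma$ be a conjugate of $\alpha$ if $\alpha$ is algebraic, and any complex number otherwise. Every rational polynomial that vanishes at $\alpha$ also vanishes at $\gamma$. Applied to minors, this shows that $\mathbf P-\gamma\mathbf Q$ has rank at most $\rho$.

The derivations $D$ of $F$ over $\mathbb C$ form an $F$-vector space of dimension $d$. For such a $D$, put $\zeta_i=D(\mathrm e^{f_i})/\mathrm e^{f_i}$. Clearing denominators in (8) and exponentiating shows that $Dy_j/y_j=(\mathbf P\zeta)_j$ and $Dv_j/v_j=(\mathbf Q\zeta)_j$. The equation $(\mathbf P-\gamma\mathbf Q)\zeta=0$ imposes fewer than $d$ independent linear conditions on $D$. Hence some $D\ne0$ satisfies

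$$Dy_j/y_j=\gamma\,Dv_j/v_j\qquad\text{for all }j. \tag{9}$$

Here $D\mathbf v\ne0$, since otherwise $D\mathbf y=0$ and $D=0$. Applying $D$ to $\mathbf v=\mathbf{Ay}+\mathbf h$ gives $D\mathbf v=\gamma\mathbf A\operatorname{diag}(y_j/v_j)D\mathbf v$. The corresponding determinant therefore vanishes in $F$. At $t=0$, this reads

$$\det\bigl(\mathbf I-(\gamma/\alpha)\mathbf J(\mathbf v_*)\bigr)=0.$$

This is false for $\gamma=0$, so $\alpha$ is algebraic. The statement on eigenvalues follows.

*Proof of part 2.* The Zariski closure of the curve $\mathbf y(t)$ is an irreducible variety with function field $F$, and $D$ is a non-zero rational vector field on it. At a general point, the variety is smooth, the vector field is regular and non-zero, and all $y_j,v_j$ are non-zero. By (9), the functions $\log y_j-\gamma\log(\mathbf{Ay}+\mathbf h)_j$ are constant along the integral curve through that point. Lemma S1 excludes $\gamma\in(0,1)$.

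*Proof of part 3.* If $\mathbf A$ were invertible, the curve $\mathbf v(t)$ would contradict Lemma S1 with exponent $1/\alpha$ and $\ell(\mathbf v)=\mathbf A^{-1}(\mathbf v-\mathbf h)$. ∎

### S3. Proof of Theorem 2.3 and Corollary 3.1

Statement 2 of Theorem 2.3 implies statement 1. If statement 1 holds, then by Lemma 2.1 equation (6) has infinitely many positive solutions for some $I$. By (F2), one of them is not isolated. Theorem 2.2 gives statement 3. It remains to derive statement 2 from statement 3.

*Step 1: a polynomial with small negative coefficients.* We claim that there is an integer polynomial $P(t)=\sum_{k=0}^md_kt^k$ with

$$P(\alpha)=0,\qquad N:=d_0>D_-,\qquad\text{where }D_\pm=\sum_{k\ge1}[\pm d_k]_+. \tag{10}$$

For each conjugate $\gamma\notin[0,\infty)$, choose $k\ge1$ with $\operatorname{Re}\gamma^k\le0$ and take the factor $(1-t^k/\gamma^k)(1-t^k/\bar\gamma^k)$. It has non-negative coefficients. The remaining conjugates are real and greater than 1. For each of them, take the factor $1-(t/\gamma)^K$.

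The product of all factors is a real multiple of the minimal polynomial and has constant term 1. The sum of its negative coefficients tends to 0 as $K\to\infty$. For large $K$, it therefore satisfies the strict inequality in (10). The inequality persists when the cofactor of the minimal polynomial is replaced by a nearby rational polynomial. Clearing denominators proves the claim.

*Step 2: a finite set of rational functions.* Put $R=D_++1$, choose an integer $M\ge\max(N+1,\,RD_++D_-)$, and let $L_j(s)=s+j$ for $s>0$. Define

$$\Phi=\{L_i/L_j^{\,l}:1\le i,j\le M,\ 0\le l\le R\},\qquad G=1/(L_1\cdots L_M).$$

The powers $L_i^N$ span the polynomials of degree at most $N$. Hence the span of $\{\varphi^N:\varphi\in\Phi\}$ contains $L_j^{-k}$ for $0\le k\le NR$. By partial fractions, it contains every real rational function that is bounded at infinity and has poles only at $-1,\dots,-M$, of order at most $NR$.

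Let $\varphi_1,\dots,\varphi_m\in\Phi$. The function $G\prod_{k\ge1}\varphi_k^{-d_k}$ has poles of order at most $1+D_++RD_-=R(1+D_-)\le NR$. Its degree at infinity is at most $RD_++D_--M\le0$. Thus there are real constants with

$$G=\sum_{\varphi_0\in\Phi}a(\varphi_0,\dots,\varphi_m)\prod_{k=0}^m\varphi_k^{d_k}. \tag{11}$$

*Step 3: the network.* Put $c_k=\sum_{i<k}d_i\alpha^{i-k}$. Then $c_0=c_{m+1}=0$ and $\alpha c_{k+1}=c_k+d_k$. Index the neurons by words in $\Phi^m$, and set

$$w_{\varphi_1\dots\varphi_m}=\prod_{k=1}^m\varphi_k^{c_k}>0.$$

It follows that

$$w_{\varphi_0\dots\varphi_{m-1}}^\alpha=\prod_{k=0}^m\varphi_k^{c_k+d_k}=w_{\varphi_1\dots\varphi_m}\prod_{k=0}^m\varphi_k^{d_k}.$$

By (11), there is a constant matrix $\mathbf A$ with $\mathbf A\mathbf w^\alpha=G\mathbf w$. Therefore $\mathbf v(s)=G(s)^{-1/(\alpha-1)}\mathbf w(s)$ solves (2) for every $s>0$.

The set $\Phi$ contains $1$ and $L_1$. So one ratio of components of $\mathbf v^\alpha$ is $L_1^{\alpha c_1}=(s+1)^N$, which determines $s$ smoothly. The tensor product $\mathbf v(s_1)\otimes\dots\otimes\mathbf v(s_\nu)$ solves (2) with the matrix $\mathbf A^{\otimes\nu}$, and ratios of its components determine $(s_1,\dots,s_\nu)$ smoothly. Embed $\mathcal M$ in $(0,\infty)^\nu$ and apply Lemma 2.1. This proves statement 2. ∎

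*Proof of Corollary 3.1.* As above, infinitely many stationary points give a non-isolated positive solution of (6). Then $\mathbf A_{II}$ is singular by Theorem 2.2, which proves part 1.

The set of $\alpha>1$ for which (6) has such a solution, for some matrix of size at most $n$, is definable with exponentiation. It consists of algebraic numbers, so it contains no interval. By (F2), it is finite. This proves part 2.

For part 3, equilibria correspond bijectively to solutions of $\mathbf v=\mathbf A[\mathbf v]_+^\alpha+\mathbf h$ through $\mathbf r=[\mathbf v]_+^\alpha$. Necessity follows by restricting to the positive components and using (F2) and Theorem 2.2. Sufficiency follows from Step 3 with $\mathbf h=0$. ∎

### S4. Proof of Theorem 2.4

Statement 2 implies statement 1. Suppose that statement 1 holds. For some $I$, the points of the attracting manifold give uncountably many solutions of (6). One of these is an accumulation point of the others. By Theorem 2.2, $\alpha$ is algebraic, and the corresponding $\mathbf J$ has all the eigenvalues $\alpha/\gamma$. For $\gamma\ne\alpha$, such an eigenvalue differs from 1 and from $\alpha$. By Lemma 2.1, it is an eigenvalue of the Jacobian of $T$. Hence $|\alpha/\gamma|<1$, which is statement 3.

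Now assume statement 3. By (F5), we may take $\mathcal M\subset\mathbb R^\nu$ to be a non-singular algebraic set. Let $f$ be the sum of the squares of a finite set of generators of its ideal. On $\mathcal M$, the gradient of $f$ vanishes, and its Hessian $\mathbf H$ is positive semidefinite with kernel equal to the tangent space. We first construct an attracting family with $\nu$ parameters, and then cut out a copy of $\mathcal M$.

*Step 1: an infinite network with a finite recurrent core.* Write the minimal polynomial of $\alpha$ with integer coefficients as $N+m_1t+\dots+m_gt^g$, where $N>0$. All its roots have modulus greater than 1, so $N\ge2$. Put

$$\Lambda_k=\mathbb Z+\mathbb Z\alpha+\dots+\mathbb Z\alpha^k,\qquad\Lambda_{-1}=\{0\}.$$

Then $N/\alpha\in\Lambda_{g-1}$. For $e\in\mathbb Q(\alpha)$, let $\|e\|=\max_\tau|\tau(e)|$, where $\tau$ runs over the embeddings into $\mathbb C$. For vectors, take the maximum over the components. By assumption, $\|e/\alpha\|\le\|e\|/\alpha$. The lattice $\Lambda_{g-1}$ has finitely many elements of bounded norm.

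Let $\mathcal G=\{0,\dots,N\}^\nu$, and put $L_a(s)=1+a^ts$ for $a\in\mathcal G$ and $s$ near $0\in\mathbb R^\nu$. The neurons are labeled by $e\in\mathcal E=\mathbb Z[\alpha]^{\mathcal G}$, with

$$v_e(s)=\prod_{a\in\mathcal G}L_a(s)^{e_a},\qquad\text{so that}\qquad v_e^\alpha=v_{\alpha e},\quad v_e(0)=1.$$

The monomials in $a$ of degree at most $N$ are linearly independent on $\mathcal G$. Hence the powers $L_a^N$ span the polynomials in $s$ of degree at most $N$, and products of $|\mathcal G|$ such powers span those of degree at most $N|\mathcal G|$. For each $\rho\in\{0,\dots,N-1\}^{\mathcal G}$, we can therefore fix a real expansion

$$v_\rho=\sum_bc_{\rho,b}\,v_{Nb},\qquad b\in\mathbb Z_{\ge0}^{\mathcal G},\quad\textstyle\sum_ab_a=|\mathcal G|.$$

The *height* of $e$ is the least $k\ge g-1$ with $e\in\Lambda_k^{\mathcal G}$. For each $e$ of height $k$, fix a decomposition $e=\rho+Nq+\alpha\tilde e$, with $\rho$ as above, $q\in\mathbb Z^{\mathcal G}$, and $\tilde e\in\Lambda_{k-1}^{\mathcal G}$. Then

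$$v_e=\sum_bc_{\rho,b}\,v_{e(b)}^\alpha,\qquad e(b)=\frac{e-\rho+Nb}{\alpha}=\tilde e+\frac N\alpha(q+b). \tag{12}$$

Call the labels $e(b)$ the *parents* of $e$. Equation (12) reads $\mathbf v=\mathbf W\mathbf v^\alpha$, where the infinite matrix $\mathbf W$ has finitely many non-zero entries per row and bounded absolute row sums.

A parent has height at most $\max(k-1,g-1)$ and norm at most $(\|e\|+C)/\alpha$, where $C=N(|\mathcal G|+1)$. Thus the finite set

$$E_0=\{e\in\Lambda_{g-1}^{\mathcal G}:\|e\|\le1+C/(\alpha-1)\}$$

contains the parents of its elements. Moreover,

$$\text{all ancestors of $e$ in generation $l$ lie in $E_0$ if }\ l\ge\operatorname{height}(e)\ \text{ and }\ \alpha^l\ge\|e\|. \tag{13}$$

Call a finite set $E\supseteq E_0$ *closed* if it contains the parents of its elements. By (13), every finite subset of $\mathcal E$ lies in a closed set. For a closed $E$, the restriction $\mathbf W_E$ is a finite network with the family of solutions $(v_e(s))_{e\in E}$. Its Jacobian at $s=0$ is $\alpha\mathbf W_E$.

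*Step 2: perturbations that violate no relation.* Let the rows of $\mathbf C_E$ be a basis of the real linear relations among the functions $v_e^\alpha$, $e\in E$. Let $\mathcal N_E\subseteq\mathbb C^E$ be the largest $\mathbf W_E$-invariant subspace of $\ker\mathbf C_E$. Let $\mathcal Z_E$ be the sum of the generalized eigenspaces of $\mathbf W_E$ for non-zero eigenvalues.

By (13), $\mathbf W_E$ is block triangular, and its diagonal blocks are $\mathbf W_{E_0}$ and a nilpotent matrix. Restriction therefore maps $\mathcal Z_E$ isomorphically onto $\mathcal Z_{E_0}$. So all the $\mathcal Z_E$ are restrictions of one finite-dimensional space $\mathcal Z$ of functions on $\mathcal E$, on which $\mathbf W$ acts bijectively.

As subspaces of $\mathcal Z$, the spaces $\mathcal N_E\cap\mathcal Z_E$ decrease when $E$ grows. Hence they equal a fixed space $\mathcal N$ for all sufficiently large closed $E$. The map $\mathbf W$ is bijective on $\mathcal N$, and the elements of $\mathcal N$ satisfy every linear relation among the $v_e^\alpha$, $e\in\mathcal E$.

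For $\xi\in\mathcal N$, the rule $\lambda(v_e^\alpha)=\xi(e)$ thus defines a linear functional on the span of these functions. By (12), $\eta=\mathbf W\xi$ satisfies $\eta(e)=\lambda(v_e)$. Every $\eta\in\mathcal N$ arises in this way. Consequently,

$$(\mathbf W^{-1}\eta)(e)=\eta(\alpha e), \tag{14}$$

and $\eta$ satisfies every linear relation among the $v_e$.

Write $[i]\in\mathcal G$ for the $i$th unit vector of $\mathbb R^\nu$, and $\delta_a$ for the unit vectors of $\mathbb Z^{\mathcal G}$. Multiplying the identity $L_a-1=\sum_ia_i(L_{[i]}-1)$ by $v_e$ gives

$$\eta(e+\delta_a)-\eta(e)=\sum_ia_i\bigl(\eta(e+\delta_{[i]})-\eta(e)\bigr)\qquad(\eta\in\mathcal N,\ e\in\mathcal E). \tag{15}$$

*Step 3: these perturbations are polynomials.* Write $\eta=\mathbf W^l\mathbf W^{-l}\eta$, with $l$ as in (13). The absolute row sums of $\mathbf W$ are bounded, and $\mathcal N$ is finite-dimensional. Hence $|\eta(e)|\le B^l\max_{E_0}|\eta|$ for a constant $B$. Adding an integer vector does not change the height. So there is an integer $R$, independent of $e$ and $\eta$, with

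$$|\eta(e+d)|\le C_{e,\eta}(1+\|d\|)^R\qquad(d\in\mathbb Z^{\mathcal G}).$$

The sequence $d\mapsto\eta(e+d)$ is therefore the Fourier transform of a distribution on the torus $\{|\zeta_a|=1,\ a\in\mathcal G\}$. By (15), this distribution is supported where

$$\zeta_a-1=\sum_ia_i(\zeta_{[i]}-1)\qquad\text{for all }a.$$

The choice $a=2[i]$ gives $|2\zeta_{[i]}-1|=|\zeta_{[i]}|=1$, so $\zeta_{[i]}=1$. Then all $\zeta_a=1$. A distribution supported at this point has polynomial Fourier coefficients. Thus $\eta(e+d)$ is a polynomial in $d$ of degree at most $R$.

We next show by induction on $k$ that, for all $\eta\in\mathcal N$ and $e\in\mathcal E$, the function $\eta(e+d_0+\alpha d_1+\dots+\alpha^kd_k)$ is a polynomial in the integer vectors $d_0,\dots,d_k$. The case $k=0$ was just proved. For $k\geq1$, a translation of $d_0$ lets us assume $e=\alpha\tilde e$ with $\tilde e\in\mathcal E$. Interpolate in $d_0$ at the nodes $Nq$, $q\in\{0,\dots,R\}^{\mathcal G}$, with Lagrange polynomials $\ell_q$. By (14), the function equals

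$$\sum_q\ell_q(d_0)\,(\mathbf W^{-1}\eta)\Bigl(\tilde e+\frac N\alpha q+d_1+\dots+\alpha^{k-1}d_k\Bigr).$$

This is a polynomial by the induction hypothesis.

Take $e=0$ and $k\ge g-1$. The resulting polynomial is invariant under the integer translations that leave $\sum_j\alpha^jd_j$ unchanged, and hence under their rational span. It therefore descends to a polynomial on the rational vector space $\mathbb Q(\alpha)^{\mathcal G}$. The polynomials for different $k$ agree on the full lattice $\Lambda_{g-1}^{\mathcal G}$, so they coincide. The functions $\tau(e_a)$ form a basis of the complex-valued linear forms on this space. We conclude that every $\eta\in\mathcal N$ is a polynomial in the $\tau(e_a)$.

*Step 4: an attracting family.* The substitution $e\mapsto\alpha e$ multiplies each monomial in the $\tau(e_a)$ by a product $\kappa$ of conjugates of $\alpha$, with one factor per degree. By (14), $\alpha\mathbf W$ is diagonalizable on $\mathcal N$, with eigenvalues of the form $\alpha/\kappa$.

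By statement 3, $|\kappa|>\alpha$ except in two cases. The first is the constant monomial, with eigenvalue $\alpha$. The second consists of the linear forms $\eta(e)=\sum_ac_ae_a$ in the identity embedding, with eigenvalue 1. For these, (15) gives $c_a=\sum_ia_ic_{[i]}$, so their space has dimension at most $\nu$.

Choose a closed $E$ so large that

- $\mathcal N_E\cap\mathcal Z_E=\mathcal N$;
- $E$ contains $0$ and all $\delta_{[i]}$;
- the span of the $v_e^\alpha$, $e\in E$, contains all polynomials in $s$ of degree less than $\deg f$.

The last condition can be met by (12). From now on, $\mathbf v(s)=(v_e(s))_{e\in E}$. Put $\mathbf A_0=\mathbf W_E+\mathbf F\mathbf C_E$, with $\mathbf F$ from (F4). Since $\mathbf C_E\mathbf v^\alpha=0$, we still have $\mathbf v(s)=\mathbf A_0\mathbf v(s)^\alpha$. The non-zero eigenvalues of $\alpha\mathbf A_0$, with multiplicities, are those of $\alpha\mathbf W$ on $\mathcal N$.

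Let $\mathbf J_0(s)$ be the Jacobian (2) for $\mathbf A_0$ at $\mathbf v(s)$. It has the eigenvector $\mathbf v(s)$ with eigenvalue $\alpha$ and the eigenvectors $\partial_i\mathbf v(s)$ with eigenvalue 1. They are independent, because $\mathbf v$ has the components $1$ and $1+s_i$. By the count above, all remaining eigenvalues lie in the open unit disk at $s=0$. By continuity, the same holds near $s=0$.

*Step 5: cutting out the manifold.* Let $\mathbf V(s)$ have the columns $\partial_i\mathbf v(s)$. Let $\boldsymbol\Pi(s)$ be the $\nu\times|E|$ matrix with $\boldsymbol\Pi\mathbf J_0=\boldsymbol\Pi$ and $\boldsymbol\Pi\mathbf V=\mathbf I$. The matrix $\boldsymbol\Theta(s)=\boldsymbol\Pi(s)\mathbf V(0)$ tends to $\mathbf I$ as $s\to0$. Fix $\sigma>0$ so small that, on $\sigma\mathcal M$, Step 4 applies and $\boldsymbol\Theta$ has positive definite symmetric part.

By the choice of $E$, there is a constant matrix $\mathbf B$ with

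$$\mathbf B\,\mathbf v(s)^\alpha=-\sigma\,\mathbf V(0)\,(\nabla f)(s/\sigma).$$

Put $\mathbf A=\mathbf A_0+\varepsilon\mathbf B$. For $s\in\sigma\mathcal M$, the vector $\mathbf v(s)$ still solves (2). Its Jacobian is $\mathbf J_0+\varepsilon\mathbf J_1$, and differentiation of the last identity gives $\mathbf J_1\mathbf V(s)=-\mathbf V(0)\mathbf H(s/\sigma)$.

The spectral subspace for the $\nu$ eigenvalues near 1 depends smoothly on $(\varepsilon,s)$. Choose a smooth basis $\mathbf V_\varepsilon$ that equals $\mathbf V(s)$ at $\varepsilon=0$, and write $(\mathbf J_0+\varepsilon\mathbf J_1)\mathbf V_\varepsilon=\mathbf V_\varepsilon\mathbf R_\varepsilon$. Differentiating at $\varepsilon=0$ and applying $\boldsymbol\Pi$ gives, uniformly on $\sigma\mathcal M$,

$$\mathbf R_\varepsilon=\mathbf I-\varepsilon\,\boldsymbol\Theta\mathbf H+O(\varepsilon^2).$$

The non-zero eigenvalues of $\boldsymbol\Theta\mathbf H$ are those of $\mathbf H^{1/2}\boldsymbol\Theta\mathbf H^{1/2}$ on the range of $\mathbf H$. There are $\nu-\dim\mathcal M$ of them, and their real parts are positive and bounded away from 0. For small $\varepsilon>0$, this many eigenvalues of $\mathbf R_\varepsilon$ therefore lie in the open unit disk. The other $\dim\mathcal M$ eigenvalues equal 1, because tangent vectors to $\mathbf v(\sigma\mathcal M)$ are fixed.

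The eigenvalue $\alpha$ remains simple, and all further eigenvalues remain in the open unit disk. The components $1$ and $(1+s_i)^\alpha$ of $\mathbf v^\alpha$ show that $s$ is a smooth function of component ratios. Lemma 2.1 now gives a scheme for which $\mathcal M$ is attracting. ∎

### S5. Proof of Theorem 2.5

For integer $\alpha$, existence is part 1 of Theorem 3.3, proved below. Let $\alpha$ be a non-integer, and suppose that (V) holds. Shrink the open set so that every component of $\mathbf{Ao}$ has constant sign on it. Collect the positive components into classes of proportional linear forms, with positive representatives $\ell_1,\dots,\ell_m$. Then $z(T(\mathbf o))$ is a positive multiple of $\sum_k\omega_k\ell_k(\mathbf o)^\alpha$ for some constants $\omega_k\in\mathbb C$. Requirement (V) gives

$$\sum_k\operatorname{Im}\bigl(\omega_k\overline{z(\mathbf o)}\bigr)\,\ell_k(\mathbf o)^\alpha=0.$$

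Restrict this identity to a generic line through the open set. The coefficients become affine functions of the line parameter, and the $\ell_k$ have distinct simple zeros. Analytic continuation around the zero of $\ell_k$ multiplies the $k$th term by $\mathrm e^{2\pi i\alpha}\ne1$ and leaves the others unchanged. Hence each coefficient vanishes on generic lines, and so identically. Since $z$ is surjective, all $\omega_k$ vanish. Then $z(T(\mathbf o))=0$ on an open set, which contradicts (V). ∎

### S6. Proof of Theorem 3.2

By Lemma 2.1, it suffices to analyze (2) for $K=1$. Fix $\theta$, and put $X=\cos((\varphi-\theta)/2)$ and $Y=\sin((\varphi-\theta)/2)$. The space $\mathcal T_k$ of trigonometric polynomials in $\varphi$ of degree at most $k$ is the space of homogeneous polynomials in $X,Y$ of degree $2k$. Consider

$$\mathcal K=\frac{(2q)!}{(2p)!}\,(\partial_X^2+\partial_Y^2)^{p-q}:\mathcal T_p\to\mathcal T_q.$$

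This operator commutes with rotations and maps $X^{2p}$ to $X^{2q}$. Since $X^{2p}=4^{-p}\sum_k\binom{2p}{p+k}\mathrm e^{ik(\varphi-\theta)}$, its Fourier multipliers are $4^{p-q}\binom{2q}{q+k}/\binom{2p}{p+k}$ for $|k|\le q$ and zero otherwise. It is thus convolution with a kernel in $\mathcal T_q$. For $n>p+q$, the sum over the points $\theta_j$ evaluates this convolution exactly. So (5) acts as $\mathcal K$ on sampled elements of $\mathcal T_p$, and the samples $\mathbf v$ of $X^{2q}$ solve (2).

The range of $\mathbf J(\mathbf v)$ lies in the sampled space $\mathcal T_q$, on which sampling is injective. On this space, $\mathbf J$ acts as $w\mapsto\alpha\mathcal K(X^{2(p-q)}w)$. It maps $X^{2q-j}Y^j$ to $\lambda_jX^{2q-j}Y^j$ plus terms of lower degree in $Y$, where

$$\lambda_j=\alpha\prod_{i=0}^{j-1}\frac{2q-i}{2p-i},\qquad0\le j\le2q.$$

Hence $\lambda_0=\alpha$, $\lambda_1=1$, and $0<\lambda_j<1$ for $j\ge2$. All other eigenvalues vanish.

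Since $n\ge p+2$, the norm $\|\mathbf v^\alpha\|_1$ does not depend on $\theta$, and $z(\mathbf v^\alpha)$ is a positive constant times $\mathrm e^{i\theta}$. The root in (3) is therefore independent of $\theta$, the map $\mathbf b$ is an embedding, and Lemma 2.1 gives (A). ∎

### S7. Proof of Theorem 3.3

*Part 1.* Put $\theta=\arg z$ and $t=\beta|z|/r\in(0,1)$. Then $(\mathbf{Ao})_j=Kr\,(1+t\cos(\theta_j-\theta))>0$. The function $(1+t\cos\varphi)^\alpha$ is an even trigonometric polynomial of degree $\alpha\le n-2$. Its harmonics 0 and 1 are thus computed exactly by sums over the $n$ neurons. After one step, $z/r=F(t)\mathrm e^{i\theta}$, where

$$F(t)=\frac{\int_0^{2\pi}\cos\varphi\,(1+t\cos\varphi)^\alpha\,d\varphi}{\int_0^{2\pi}(1+t\cos\varphi)^\alpha\,d\varphi}.$$

The derivative $F'(t)$ is the covariance of $\cos\varphi$ and $\alpha\cos\varphi/(1+t\cos\varphi)$ under the density proportional to $(1+t\cos\varphi)^\alpha$. Both are strictly increasing functions of $\cos\varphi$, so $F'>0$. Moreover, $F(0)=0$, $F'(0)=\alpha/2$, and $F(1)=\alpha/(\alpha+1)$.

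Thus $\theta$ is unchanged, and $t$ evolves under the increasing map $\beta F$ of $(0,1)$ into itself. Each orbit is monotone. Since $\beta F'(0)>1$, its limit is positive.

*Part 2.* Take $o_j=1+\zeta\mathrm e^{-i\theta_j}+\bar\zeta\mathrm e^{i\theta_j}$ with small $\zeta\ne0$. Then $z(\mathbf o)=n\zeta$. The vector $\mathbf{Ao}$ is a positive multiple of the vector with components $1+a\zeta\mathrm e^{-i\theta_j}+\overline{a\zeta}\mathrm e^{i\theta_j}$, for a constant $a\in\mathbb C$. Hence $z(T(\mathbf o))$ is a positive multiple of

$$G=\sum_{\substack{k,l\ge0,\ k+l\le\alpha\\k-l\equiv1\ (\mathrm{mod}\ n)}}\frac{\alpha!}{k!\,l!\,(\alpha-k-l)!}\,(a\zeta)^k(\overline{a\zeta})^l.$$

By assumption, $\bar\zeta G$ is real and positive, so $a\ne0$. As a polynomial in $\zeta$ and $\bar\zeta$, it has no term $\zeta^n$. Being real, it has no term $\bar\zeta^n$ either. The coefficient of that term is $\binom{\alpha}{n-1}\bar a^{\,n-1}$. Therefore $n-1>\alpha$. ∎

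## References

Ahmadian, Y., Rubin, D. B., and Miller, K. D. (2013). Analysis of the stabilized supralinear network. *Neural Comput.* 25, 1994–2037.

Ax, J. (1971). On Schanuel's conjectures. *Ann. Math.* 93, 252–268.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry.* Berlin: Springer.

Carandini, M., and Heeger, D. J. (2012). Normalization as a canonical neural computation. *Nat. Rev. Neurosci.* 13, 51–62.

Cavaretta, A. S., Dahmen, W., and Micchelli, C. A. (1991). Stationary subdivision. *Mem. Am. Math. Soc.* 93, no. 453.

Denève, S., Latham, P. E., and Pouget, A. (1999). Reading population codes: a neural implementation of ideal observers. *Nat. Neurosci.* 2, 740–745.

Felsberg, M., Öfjäll, K., and Lenz, R. (2015). Unbiased decoding of biologically motivated visual feature descriptors. *Front. Robot. AI* 2:20.

Freeman, W. T., and Adelson, E. H. (1991). The design and use of steerable filters. *IEEE Trans. Pattern Anal. Mach. Intell.* 13, 891–906.

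Freiling, C., and Rinne, D. (1994). Tiling a square with similar rectangles. *Math. Res. Lett.* 1, 547–558.

Fung, C. C. A., Wong, K. Y. M., and Wu, S. (2008). Dynamics of neural networks with continuous attractors. arXiv:0801.4461.

Granlund, G. H. (2000). "An associative perception-action structure using a localized space variant information representation," in *Algebraic Frames for the Perception-Action Cycle* (Heidelberg: Springer).

Grauert, H., and Remmert, R. (1984). *Coherent Analytic Sheaves.* Berlin: Springer.

Gu, Z., Su, J., Wang, W., Liu, C., Qian, T., and Wang, D. (2026). Divisive normalization shapes low-rank slow manifolds for continuous working memory. arXiv:2608.01947.

Hansel, D., and van Vreeswijk, C. (2002). How noise contributes to contrast invariance of orientation tuning in cat visual cortex. *J. Neurosci.* 22, 5118–5128.

Kovács, B., and Pethő, A. (1991). Number systems in integral domains, especially in orders of algebraic number fields. *Acta Sci. Math. (Szeged)* 55, 287–299.

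Laczkovich, M., and Szekeres, G. (1995). Tilings of the square with similar rectangles. *Discrete Comput. Geom.* 13, 569–572.

Lind, D. A. (1984). The entropies of topological Markov shifts and a related class of algebraic integers. *Ergod. Theory Dyn. Syst.* 4, 283–300.

Miller, K. D., and Troyer, T. W. (2002). Neural noise can explain expansive, power-law nonlinearities in neural response functions. *J. Neurophysiol.* 87, 653–659.

Noorman, M., Hulse, B. K., Jayaraman, V., Romani, S., and Hermundstad, A. M. (2024). Maintaining and updating accurate internal representations of continuous variables with a handful of neurons. *Nat. Neurosci.* 27, 2207–2217.

Poincaré, H. (1883). Sur les équations algébriques. *C. R. Acad. Sci. Paris* 97, 1418–1419.

Ságodi, Á., Martín-Sánchez, G., Sokół, P., and Park, I. M. (2024). Back to the continuous attractor. arXiv:2408.00109.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Am. Math. Soc.* 9, 1051–1094.

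Wonham, W. M. (1967). On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control* 12, 660–665.
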